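# Learning Stochastic Finite Automata with Specific Sampling Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina conjectured that stochastic deterministic finite automata become learnable if one may ask for a random string matching a pattern. Known algorithms condition on prefixes, and their number of queries is polynomial in the length of the strings, which can be exponential in the size of the automaton. With patterns written as acyclic grammars, we prove the conjecture using a number of queries polynomial in the size of the automaton and 1/ε alone. If noisy parity is hard, no efficient learner restricted to prefixes can do this. When a pattern may run across consecutive strings, we obtain exact identification in polynomial time, without equivalence queries, from a number of one-bit answers that is linear in the size of the target. Exact identification extends to the limit law of every ergodic hidden Markov source.

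## 1 Introduction

Stochastic deterministic finite automata (SDFA) are hard to learn from random examples. Approximating them is at least as hard as learning noisy parities [KMR+94], and the positive results depend on a distinguishability parameter and on the expected length of the strings [CT04]. De la Higuera and Oncina [dlHO04] showed that exact identification needs exponentially many examples, and that exact probabilities of strings or prefixes do not suffice either. They proposed *specific sampling* queries, in which the oracle draws a string matching a pattern, and conjectured that these make SDFA learnable.

Such queries have since been studied under the name of conditional sampling [CRS15, CFGM16]. The closest work is that of Kakade et al. [KKMZ23] and of Liu and Moitra [LM25]. The latter learn any hidden Markov model over strings of length T from prefix-conditioned samples, in number polynomial in T and in the number of states. But Definition 7 of [dlHO04] lets only the running time depend on the length, and a small automaton can generate very long strings. The algorithms that learn by exact queries [BV96, dlHO04, WGY19] need numerical answers, together with equivalence queries or a teaching set.

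Section 2 fixes the notations. In section 3 patterns may span several strings, and we obtain exact identification (theorems 1 and 2). In section 4 a pattern concerns a single string, as in the original proposal, and we prove the conjecture (theorem 3). Section 5 shows what weaker queries cannot do. We conclude in section 6.

Our patterns are short, but they may describe exponentially long strings, of which the learner uses one bit. Such lengths are unavoidable in section 3. We do not know whether they are in section 4.

Several tools are borrowed.

- Tables and the binary search of counterexamples come from [Ang87, RS93].
- Estimating a probability against reference events is standard [CRS15]. Recovering numbers from biased comparisons is used in [CPD+24].
- Random evaluation replaces equivalence queries in the learning of polynomials by multiplicity automata [BBB+00, KS06].
- Lemma 5 uses a recursion from the theory of collapsing words [SS91]. Automata observed through cycle means are learned in [MO21], with additional queries about the structure of the target.

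## 2 Notations and definitions

The empty string is λ, and log is the base 2 logarithm. The target SDFA A has at most n states and stops with probability one. At each state its transition and stopping probabilities sum to one, and they are fractions with denominators at most $2^b$. We write $\|A\|=n|\Sigma|(b+\log n)$ and $d_1(A,B)=\sum_w|p_A(w)-p_B(w)|$.

Every string is followed by an end marker #. Let $\Gamma=\Sigma\cup\{\#\}$. For $u\in\Gamma^*$, p(u) is the probability that the output begins with u, so that $p_A(w)=p(w\#)$.

**Definition 1.** A *pattern* is an acyclic context-free grammar. A string *matches* it if one of its prefixes is generated by the grammar. A *specific sampling query* returns a string drawn conditionally on matching the pattern, or ⊥ if that event has probability zero.

The patterns $u^j$ and $\Sigma^j$ have size logarithmic in j. A single word given by a grammar is called *compressed*. Its prefixes, its suffixes and the state it reaches in a given DFA can be computed in polynomial time.

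We distinguish three uses of the oracle.

- An *ordinary example* is the answer to the pattern λ.
- A *prefix query* submits one explicitly written word and reads the whole answer.
- A *choice query* (R,R′) submits R∪R′ and looks only at whether the answer matches R (or is ⊥).

Our algorithms use ordinary examples and choice queries. By repeating (R,R′) and (R′,R), one estimates the ratio of the two probabilities to relative error η. If the ratio lies in [θ,1/θ], this takes poly(1/θ,1/η) queries.

A teacher who knows the target can answer all our queries in polynomial time, up to exponentially small error. Indeed, the two alternatives will be unambiguous and either disjoint or nested, so floating-point sums and products of nonnegative matrices suffice.

Each sampling step below is made to fail with probability at most ξ, at a cost polynomial in log(1/ξ). We take ξ to be δ divided by a sufficiently large polynomial, and argue on the event that no step fails.

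## 3 Polynomial identification with specific sampling queries

**Definition 2.** A *source* has n states, an initial state $q_0$ and a nonnegative rational matrix $M_a$ for each letter, such that $M=\sum_aM_a$ is stochastic and irreducible. It emits an infinite text, with $p(u)=e_{q_0}M_u\mathbf 1$.

The learner knows some s≥2 such that n,|Σ|≤s and the entries have a common denominator $K\le2^s$. The period of M divides s!, so $\sigma=\lim_te_{q_0}M^{s!t}$ exists, and $\sigma(q_0)>0$. The *limit law* is $\mu(u)=\sigma M_u\mathbf 1$. It is the stationary law when M is aperiodic. In general the stationary law is the average of its first s! shifts.

**Theorem 1.** *There is an algorithm that uses choice queries to a source, runs in time poly(s,1/δ), and with probability at least 1−δ returns a minimal multiplicity automaton computing μ exactly.*

Independent strings of a stochastic automaton, deterministic or not, form a *text* $w_1\#w_2\#\cdots$. It is emitted by the source in which # leads back to $q_0$, after unreachable states are removed. If $x_0=\Sigma^i\#$ has positive probability, then $p_A(w)=\mu(x_0w\#)/\mu(x_0)$. Theorem 1 therefore identifies the distribution of every such automaton. In the deterministic case we can say more.

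**Theorem 2.** *Given n and b, the minimal SDFA equivalent to A can be computed with probability at least 1−δ, in time poly(‖A‖,1/δ), from O(‖A‖) choice queries to its text.*

### 3.1 From sampling to exact probabilities

A *fork* is a word u with two letters a≠a′ such that p(ua)p(ua′)>0. Using the answer ⊥, we follow the only possible letter until a fork appears. A shortest fork corresponds to a shortest path in the graph of pairs of states, so $|u|<n^2$. If there is no fork, the text is a single word of period at most n, and its first 2s letters determine it. From now on we fix a fork.

Let $m=s^2+4s$, and let G be a multiple of s!, chosen for each query. A *window* is a pattern $[x]=x\Sigma^{G-|x|}$, where |x|≤m and the letters of x may be replaced by sets of letters. A *test* X is a union of products of the same number N of windows. Its *value* ν(X) is its probability when the windows are independent with law μ. Values do not depend on G, and they multiply under concatenation.

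By the Markov chain tree theorem, σ has a common denominator at most $(nK)^n$. The values of windows therefore have a common denominator at most $2^h$, where $h=2s^2+sm$. In particular, a positive ν(X) is at least $2^{-hN}$.

**Lemma 1.** *One choice query of polynomial size distinguishes ν(X)>2ν(Y) from ν(Y)>2ν(X), with error probability at most ξ.*

*Proof.* Let $J=s^3+\lceil\log(4/\xi)\rceil$ and submit $([ua]X^J,\,[ua']Y^J)$. Let N bound the number of windows in each alternative.

Let d be the period of M. On the cyclic class of $q_0$ the matrix $M^d$ is primitive. By Wielandt's bound all entries of $M^{dn^2}$ on this class are positive, hence at least $2^{-s^4}$. Every window ends with at least G−m free letters. Whatever happened before them, the state at the start of the next window is within
$$\zeta=(1-2^{-s^4})^{(G-m)/s^3-2}$$
of σ in total variation. The first alternative thus has probability $p(ua)(\nu(X)^J\pm N\zeta)$, and similarly for the second. Choose G, with polynomially many bits, so that $N\zeta\le2^{-J-hN}$.

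Suppose that ν(X)>2ν(Y). The first alternative has probability at least $2^{-s^3-1}\nu(X)^J$, and the second at most $2^{1-J}\nu(X)^J$. The ratio is at most ξ. The other case is symmetric. □

Note that the answer is given by one of the first $s^2$ letters of the text.

A *quotient* is a pair of tests (X,Y) with ν(Y)>0, and its value is ν(X)/ν(Y). Products and powers of quotients are quotients, and lemma 1 applies to them by cross-multiplication.

A *ruler* is a quotient $(E_1,E_0)=([xa],[x])$ whose value r lies in (0,1). The fork provides one, since $\sigma(q_0)>0$. We have $r\ge2^{-h}$, and 1−r is also the value of a quotient.

**Lemma 2.**

1. *Let v∈[0,1] be the value of a quotient, with denominator at most $2^\ell$. If this quotient is the ruler, or if r is known, then 2ℓ+3 queries compute v.*
2. *If r is known, one query decides whether v≥v′, for positive values of quotients with numerators and denominators at most $2^\ell$.*

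*The time is polynomial in s, ℓ, log(1/ξ) and the sizes of the tests.*

*Proof.* (1) Let k=2ℓ+3. Perform k steps of bisection on [0,1], with a comparison to the midpoint t that is correct whenever $|v-t|\ge2^{-k}$. This confines v to an interval of length $3\cdot2^{-k}<2^{-2\ell}$, from which continued fractions recover it.

For the ruler, take $i=(k+1)2^k$ and an integer j≥0 with $|i\ln t-j\ln(1-t)|\le k$. Compare $r^i$ with $(1-r)^j$. If $r\ge t+2^{-k}$, the logarithm of their ratio is at least $i2^{-k}-k=1$. If $r\le t-2^{-k}$, it is at most −1. So lemma 1 applies.

When r is known, take $i=(h+1)2^k$ and j with $|i\ln t-j\ln r|\le h$, and compare $v^i$ with $r^j$ in the same way.

(2) Take j with $2^{-h-3}\le r^j\le1/4$, and $i=(h+4)2^{2\ell}$. Compare $v^i$ with $v'^{\,i}r^j$. If v≥v′, their ratio is at least 4. Otherwise $v/v'\le1-2^{-2\ell}$, and the ratio is below 1/2. □

### 3.2 Fingerprints

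Exact probabilities of individual strings are defeated by lock automata [dlHO04]. A pattern, however, can involve all continuations at once. For a table $c:\{1,\dots,s\}\times\Sigma\to\{1,\dots,W\}$, define
$$\Phi_c(x)=\sum_{y\in\Sigma^s}\mu(xy)\prod_{i=1}^s r^{c(i,y_i)}.$$
Consider the grammar
$$S_i\to a\,S_{i+1}\,E_1^{c(i,a)}E_0^{W-c(i,a)}\quad(a\in\Sigma,\ i\le s),\qquad S_{s+1}\to\Sigma^{G-|x|-s}.$$
The pattern $xS_1$ is a test of value $\nu(E_0)^{sW}\Phi_c(x)$. Hence $\Phi_c(x)\in[0,1]$ is the value of a quotient, and its denominator is at most $2^{h(1+sW)}$.

A function $y\mapsto\alpha M_y\mathbf 1$ that vanishes on $\Sigma^s$ is identically zero. It vanishes on shorter words by summation, and the vectors $M_y\mathbf 1$ with |y|<n span all the others. A nonzero function of this form therefore gives a nonzero polynomial of degree s in the variables $r^{c(i,a)}$. For a uniformly random table, these variables are independent and uniform on W distinct values. By the Schwartz–Zippel lemma, a nonzero polynomial of degree D in them vanishes with probability at most D/W.

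*Proof (of theorem 1).* Let V be the span of the functions $\mu_x:y\mapsto\mu(xy)$, and let d≤n be its dimension. Draw s independent tables with $W=\lceil2s^2/\delta\rceil$. A basis of V gives d linearly independent polynomials. Their values at the first d tables form a determinant that is a nonzero polynomial of degree at most $s^2$. So with probability at least 1−δ/2, the vector $\Phi(x)=(\Phi_{c_1}(x),\dots,\Phi_{c_s}(x))$ is the image of $\mu_x$ under a linear map that is injective on V. Lemma 2 computes r, and then any required Φ(x) and μ(x).

Start with $x_1=\lambda$. Add $x_ia$ to the list whenever $\Phi(x_ia)$ is independent of the vectors already obtained. When this stops, the span of the $\mu_{x_i}$ contains μ and is closed under reading a letter, so they form a basis of V. Solving linear systems gives matrices $N_a$ with $\mu_{x_ia}=\sum_jN_a(i,j)\mu_{x_j}$. Then $\mu(w)=\sum_jN_w(1,j)\mu(x_j)$ for every w. This representation has dimension d, which is minimal. □

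*Proof (of theorem 2).* Work over Γ, with s=n|Γ|b. With O(n|Σ|) queries, find $x_0=\Sigma^i\#$ of positive probability with i<n, and a fork (u,a,a′) with |u|<n. If there is no fork, the language has one string and we have read it. Otherwise use the ruler $([x_0ua],[x_0u])$. Its value is one of the probabilities of A, so it costs 2b+3 queries.

Draw one table with $W=\lceil sn^2/\delta\rceil$. The *fingerprint* $\Phi_c(x_0x)/\mu(x_0x)$ is positive and depends only on the distribution generated from the state that x reaches. With probability at least 1−δ/2, different such distributions have different fingerprints.

Explore the automaton breadth first, keeping the known states sorted by fingerprint. For an access word x and a∈Γ, the probability $\mu(x_0xa)/\mu(x_0x)$ costs 2b+3 queries. If it is positive and a≠#, locate xa in the sorted list with O(log n) applications of lemma 2(2), and insert it if it is new. The result is the minimal SDFA, obtained with O(n|Σ|(b+log n)) queries. □

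If no bound on the size is known, run the algorithm with bounds 2,3,… and summable failure probabilities. This identifies the target in the limit with probability one, and with probability 1−δ after polynomial time. It is the query counterpart of the strong polynomial identification that [dlHO04, theorem 2] rules out for ordinary examples.

## 4 Polynomial approximation with specific sampling queries

Each query now concerns a single string. Exact identification is then out of reach (section 5), and the state of the target can no longer be reset inside a pattern.

**Theorem 3.** *There is an algorithm that, given n, b, ε and δ, has the following behaviour with probability at least 1−δ.*

1. *It returns an SDFA B with $d_1(A,B)\le\varepsilon$.*
2. *It uses poly(‖A‖,1/ε,log(1/δ)) ordinary examples and choice queries, each choice being between two compressed words.*
3. *Its running time is polynomial in the same parameters and in the length of the longest ordinary example.*

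Let ε′=ε/20, and let L be the greatest length among $\lceil\ln(1/\xi)/\varepsilon'\rceil$ ordinary examples. Strings longer than L then have total probability at most ε′. From any reachable state the target stops within n steps with probability at least $2^{-nb}$. We may therefore assume that log(L+1) is polynomial in the parameters of item 2.

Each transition must be known accurately enough to be used L times, while the number of queries may depend only on log L. We proceed on two levels. An outer automaton separates the states that differ visibly. Inside each of its strongly connected components, finer differences are measured on repeated cycles.

### 4.1 Measuring costs

Let θ=ε′/(2n|Σ|). Call (x,c) a *heavy loop* if c≠λ, |xc|≤n, and every letter of $xccc\cdots$ has conditional probability at least θ/2.

To find one, draw O(log(1/ξ)/ε′) examples and try all their prefixes xc of length at most n. Estimate the conditional probabilities along $xc^n$ within θ/4, and accept if all the estimates are at least 3θ/4. An accepted pair is a heavy loop, because no new transition occurs after $xc^n$.

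The probability that one of the first n letters has conditional probability below θ is at most ε′/2, and any n letters traverse a cycle. So if the search fails, strings of length at least n have total probability below ε′. This *short case* is treated at the end of the section. Until then we fix a heavy loop.

**Lemma 3.** *For any η<1/2, a preliminary computation fixes an unknown τ∈[1/2,2] with the following property. For every compressed u with p(u)>0, the number −τ ln p(u) can be estimated within η. Both steps use poly(‖A‖,1/ε,1/η,log(|u|+1)) choice queries.*

*Proof.* Let $y_t$ be the prefix of length t of $xccc\cdots$, and let $\varphi(t)=-\ln p(y_t)$. The increments of φ lie in [0,E], where E=ln(2/θ), and each can be estimated directly. From $t_0=n^2$ onwards they are periodic, with period at most $n^2$. Their mean α is at least $2^{-b}/n^2$, since the target stops with probability one.

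*Locating u.* We have $-\ln p(u)\le b|u|$. Binary search, with comparisons that are correct outside a factor 2, finds t with $p(u)/p(y_t)\in[\theta/4,2]$. We then estimate this ratio.

*Reading φ(t).* If $t\le t_0$, we sum the increments. Otherwise, let $\bar\varphi(t)$ be the average of $\varphi(t),\dots,\varphi(t+J-1)$. The function φ(t)−αt is periodic with oscillation at most $n^2E$. Hence
$$\varphi(t)=\alpha(t-t_0)+\bar\varphi(t_0)-\big(\bar\varphi(t)-\varphi(t)\big)\pm2n^4E/J.$$
The second and third terms each involve at most $t_0+J$ increments, so for polynomial J they can be estimated.

Altogether, $-\ln p(u)=\alpha k+\rho$, where k is a known integer, $|\rho|\le D=4n^2E$, and we have an estimate $\tilde\rho$ of ρ within η/3.

*Fixing the unit.* Start at t=0. Find by binary search a t′ with $1\le\varphi(t')-\varphi(t)\le3+E$, estimate this difference, and move to t′. After ⌈2D⌉ moves we know a value φ(t)≥2D within η/3. Writing it as αk+ρ gives an estimate $\tilde\alpha$ of α with relative error at most 2η/(3D).

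Put $\tau=\tilde\alpha/\alpha$. For every u, the number $\tilde\alpha k+\tilde\rho$ differs from τ(αk+ρ) by at most η/3+|τ−1|D≤η. □

A *cost function with N states* maps a word to a constant plus the sum of the real weights along its path in a complete N-state DFA. We write
$$g(u;v)=g(uv)-g(u).$$
This depends only on v and on the state that u reaches, so we also allow a state as first argument.

Define a cost function F on Γ\* with N=n+1 states, namely those of A and a sink.

- A transition or stop of probability π>0 weighs −τ ln π.
- One of probability zero weighs $2(L+1)\ln|\Gamma|+2\ln(1/\varepsilon')$ and leads to the sink.
- The letter # leads to the sink, where all weights are zero.

The longest prefix of u with positive probability is found by binary search. Lemma 3 therefore gives an estimate $\tilde F(u)$ of F(u) within η, for every compressed u. The function $\bar p(w)=e^{-F(w\#)/\tau}$ satisfies
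$$p_A\le\bar p\le1,\qquad\sum_{|w|\le L}\bar p(w)\le1+2\varepsilon'.\tag{1}$$

### 4.2 Tables

Suppose that we can obtain estimates $\tilde g$, within η, of some function g on words. A *table with parameters (N,η)* is a complete DFA H whose states are words, together with a set of excluded targets for each transition. Initially its only state is λ. We write H(u) for the state reached by u, and put κ=10(N+2)η.

A pair (u,v) is a *conflict* if $|\tilde g(u;v)-\tilde g(H(u);v)|>\kappa$. If it is not one, then
$$|g(u;v)-g(H(u);v)|\le2\kappa.\tag{2}$$

A conflict is used to *refine* the table. Write $u=a_1\cdots a_k$, $s_i=H(a_1\cdots a_i)$ and
$$\gamma_i=\tilde g(s_ia_{i+1}\cdots a_k;v).$$
Place N+1 thresholds, 10η apart, strictly between $\gamma_0$ and $\gamma_k$. For each threshold, find by binary search an i such that $\gamma_i$ and $\gamma_{i+1}$ lie on different sides of it.

If one of these pairs differs by more than 4η, exclude $s_{i+1}$ as the target of $(s_i,a_{i+1})$, and redirect this transition to a state that is not excluded. If there is none, create the state $s_ia_{i+1}$ as its target, with all outgoing transitions leading to λ. The transition that created a state is never redirected, since the two words being compared would be equal. Hence H(s)=s for every state s.

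The table *fails* if no pair differs by more than 4η, or if it would need more than N states. It can be refined at most $N^2|\Gamma|$ times.

**Lemma 4.** *If all the estimates received are within η of one cost function with N states, then the table does not fail.*

*Proof.* For that function, the numbers estimated by the $\gamma_i$ take at most N values. Some threshold is more than 4η away from all of them, and so more than 2η away from every $\gamma_i$. The pair found for this threshold differs by more than 4η.

Conversely, any pair differing by more than 4η estimates two different values. In that case $s_ia_{i+1}$ and $s_{i+1}$ reach different states of the cost function. So all exclusions are correct, and the states of the table reach pairwise different states. □

The *prediction* of a table is the cost function
$$\hat g(a_1\cdots a_k)=\tilde g(\lambda)+\sum_i\tilde g(s_{i-1};a_i).$$
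If $|\hat g(w)-\tilde g(w)|>\kappa|w|$, bisection on the prefixes of w finds a letter at which this difference changes by more than κ. That gives a conflict.

### 4.3 Learning inside a component

The *outer table* H is a table for F, with parameters (N,η) chosen so that 14Nκ=ε′. By lemma 4 it never fails.

Let ω=N!. The state reached by $uv^\omega$ is fixed by $v^\omega$. Hence the *mean cost* $\Lambda(u,v)=\lim_jF(u;v^j)/j$ satisfies
$$\Lambda(u,v)=\frac{F(uv^\omega;v^{\omega J})}{\omega J}\quad\text{for every }J\ge1.\tag{3}$$
By taking J large, we estimate it to any accuracy, at a cost polynomial in the number of digits required.

For each strongly connected component C of H, fix a state s∈C. For t∈C, fix paths $e_t$ from s to t and $r_t$ from t to s, of length below N. We also keep a compressed loop z at s, initially λ. If the path of x from s stays in C and ends at t, put
$$g_C(x)=\Lambda(sz,\;x\,r_t\,z).$$
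Any other word is first cut to its longest prefix that stays in C.

The *inner table* of C is a table for $g_C$ with parameters (N′,η′). Here $N'=N^2+1$, and η′ is chosen so that the corresponding κ′ satisfies (L+1+N)κ′≤κ. All mean costs are estimated within η′/20.

The function $g_C$ need not be a cost function, since successive repetitions of $xr_tz$ may start in different states of the target. The next lemma shows that a failure of the inner table still brings progress. The *rank* of a word is the size of the image of the state set of F under that word.

**Lemma 5.** *If an inner table fails, we can compute either a conflict for H, or a loop z′ at s of smaller rank than z. The number of mean costs needed is polynomial in N, log(1/ξ) and the number of estimates that the table received.*

*Proof.* Let $v_1,\dots,v_k$ be the loops $xr_tz$ for which the table received estimates. Let T be the set of initial subproducts, λ included, of a uniformly random product of $2N^2k\lceil\log(2N/\xi)\rceil$ of these loops. For all y,y′∈T and all i, estimate $\Lambda(szy,v_iy')$.

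Suppose that for some $U=v_iy'$ the estimates for y and for λ differ by more than η′/5. The true values then differ by more than η′/10. By (3), for $\omega J>40\kappa/\eta'$,
$$|F(szyU^\omega;U^{\omega J})-F(szU^\omega;U^{\omega J})|>4\kappa.$$
Both prefixes lead to s in H. By (2), one of these two pairs is a conflict, and we return it.

Otherwise we return $z'=zv_1\cdots v_k$. Suppose, for a contradiction, that z′ has the same rank as z. Let I be the image of z. Each $v_i$ ends with z, so it maps I into I. As the rank does not drop, $v_1,v_2,\dots,v_k$ in turn are permutations of I. Let q∈I be the state reached by sz, and let O be its orbit under these permutations.

Consider the random walk that they define on O. The uniform distribution on its at most Nk labelled edges is stationary, so the mean return time to an edge is at most Nk. The walk thus goes from the head of an edge to its tail in expected time at most Nk, and from any vertex to any other in expected time at most $N^2k$. Apply Markov's inequality to successive stretches of length $2N^2k$. With probability at least 1−ξ, for every o∈O, the set T contains a word taking q to o and a word $y_o$ taking o to q.

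For a product U of the $v_i$, let $\bar F(U)$ be the average of F(o;U) over o∈O. Since these products permute O, we have $\bar F(UU')=\bar F(U)+\bar F(U')$. Splitting O into cycles shows that $\bar F(U)$ is also the average of the Λ(o,U). Our comparisons covered all o∈O, so
$$|\Lambda(q,U)-\bar F(U)|\le0.3\,\eta'\quad\text{for all }U=v_iy',\ y'\in T.$$

Let $v_i$ take q to o. Then $v_iy_o$ fixes q, and therefore
$$F(q;v_i)+F(o;y_o)=\Lambda(q,v_iy_o)=\bar F(v_i)+\bar F(y_o)\pm0.3\,\eta'.$$
Put $\chi(o)=F(o;y_o)-\bar F(y_o)$ on O, and χ=0 elsewhere. We obtain
$$\Lambda(q,v_i)=F(q;v_i)+\chi(o)\pm0.6\,\eta'.$$

All the estimates received by the table are thus within η′ of the function
$$x\mapsto F(q;xr_tz)+\chi(q\cdot xr_tz),$$
where $q\cdot y$ is the state reached from q by y. This is F(q;x) plus a term that depends only on the pair (q·x,t). Such a term can be absorbed into the transition weights. Adding a sink for the words that leave C, we get a cost function with at most N′ states. By lemma 4 the table could not have failed. □

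### 4.4 Building the hypothesis

If y leads from t to t′ inside a component C, put
$$\hat F_t(y)=\hat g_C(e_ty)-\tilde F(s;e_t)-\tilde F(t';r_{t'}z).$$
The path of a word w in H factors as $w=y_1a_1y_2\cdots a_{k-1}y_k$ with k≤N. Here $y_i$ leads from $t_i$ to $t_i'$ inside one component, and $a_i$ leaves that component. Define
$$\hat F(w)=\sum_i\hat F_{t_i}(y_i)+\sum_i\tilde F(t_i';a_i).$$
This is a cost function. Its states are pairs formed by a state of H and a state of the current inner table.

**Lemma 6.** *From a word w with |w|≤L+1 and $|\hat F(w)-\tilde F(w)|>13N\kappa$, we obtain a conflict for H or for an inner table, using poly(N,log(L+1)) estimates.*

*Proof.* We check the pairs listed below, and suppose that no conflict is found.

First pair each $y_i$ and each $a_i$ with the prefix of w that precedes it. By (2),
$$F(w)=\sum_iF(t_i;y_i)+\sum_iF(t_i';a_i)\pm4N\kappa.$$

Next take a segment y from t to t′, and let $v=e_tyr_{t'}z$. The pairs $(se_t,y)$ and $(se_ty,r_{t'}z)$ give
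$$F(s;v)=F(s;e_t)+F(t;y)+F(t';r_{t'}z)\pm4\kappa.$$
The words $szv^j$ with j<N reach every state that this sequence ever reaches. So Λ(sz,v) is an average of some of the $F(szv^j;v)$, and the pairs $(szv^j,v)$ give $g_C(e_ty)=F(s;v)\pm2\kappa$.

Finally, either the inner table has a conflict along $e_ty$, or $\hat g_C(e_ty)=g_C(e_ty)\pm2\kappa$.

Hence $\hat F_t(y)=F(t;y)\pm(8\kappa+4\eta)$. Summing,
$$|\hat F(w)-\tilde F(w)|\le12N\kappa+(6N+1)\eta\le13N\kappa,$$
which contradicts the hypothesis. □

It remains to remove the unknown factor τ. Let $Z(\beta)=\sum_{|w|\le L}e^{-\beta\hat F(w\#)}$, which dynamic programming computes. Choose β as follows.

- If Z(1/2)≤1, take β=1/2.
- Otherwise, if Z(2)≥1, take β=2.
- Otherwise, find by bisection a β∈[1/2,2] with |Z(β)−1|≤ε′.

In every case,
$$\big(\beta\tau\le1\text{ and }Z(\beta)\le1+\varepsilon'\big)\quad\text{or}\quad\big(\beta\tau\ge1\text{ and }Z(\beta)\ge1-\varepsilon'\big).\tag{4}$$

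The hypothesis is $p_B(w)=e^{-\beta\hat F(w\#)}/Z(\beta)$ for |w|≤L. It is an SDFA whose states record the state of $\hat F$ and the number of letters read. Each transition probability is the share of the remaining total weight that passes through the transition. Rounding these probabilities to polynomially many bits adds at most ε′ to the final distance.

*Proof (of theorem 3).* Repeat the following round.

1. Build $\hat F$ and B. Draw $\lceil\ln(1/\xi)/\varepsilon'\rceil$ strings from each of A and B, and discard those longer than L.
2. If all of them satisfy $|\hat F(w\#)-\tilde F(w\#)|\le13N\kappa$, return B.
3. Otherwise refine a table with the conflict given by lemma 6. If an inner table fails, apply lemma 5, and either refine H or replace z by z′ and restart that inner table.

Whenever H changes, all inner tables are restarted with z=λ.

*Complexity.* H is refined at most $N^2|\Gamma|$ times. For a fixed H, each of the at most N loops z changes fewer than N times, since its rank decreases. For a fixed z, the inner table is refined at most $N'^2|\Gamma|$ times. The number of rounds is therefore polynomial in n and |Σ|.

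A replacement of z adds polynomially many symbols to its grammar. It multiplies its length by at most one plus the number of estimates received, apart from an additive term polynomial in L. So the logarithm of the length of every submitted word is polynomial in the parameters of item 2. The bounds on queries and time now follow from lemmas 3, 5 and 6.

*Correctness.* Call w *bad* if |w|≤L and $|\hat F(w\#)-F(w\#)|>\varepsilon'$. A bad string fails the test of step 2. So when B is returned, bad strings have probability at most ε′ under both A and B. The other strings of length at most L satisfy
$$p_B(w)=\bar p(w)^{\beta\tau}\,e^{\pm2\varepsilon'}/Z(\beta).$$

In the first case of (4), they satisfy $p_B\ge(1-3\varepsilon')p_A$. They carry at least 1−2ε′ of $p_A$, so $\sum\min(p_A,p_B)\ge1-5\varepsilon'$.

In the second case they satisfy $\bar p\ge(1-3\varepsilon')p_B$, so $\sum\min(\bar p,p_B)\ge1-4\varepsilon'$. By (1), $\sum_{|w|\le L}(\bar p-p_A)\le3\varepsilon'$, and hence $\sum\min(p_A,p_B)\ge1-7\varepsilon'$.

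In both cases $d_1(A,B)\le14\varepsilon'$ before rounding, and at most ε after it.

*The short case.* Take L=n and τ=1. In the definition of F, raise every positive probability to at least ε′/(2|Γ|(L+1)). Then (1) still holds, and F can be estimated letter by letter on words of polynomial length. Use a single table for F with (L+1)κ≤ε′/2, and let $\hat F$ be its prediction. Run the same rounds with the threshold (L+1)κ in step 2. A rejected string yields a conflict by section 4.2, and every bad string is rejected. The correctness argument is unchanged. □

## 5 About weaker queries

The *noisy parity assumption* states that no polynomial-time algorithm distinguishes, with constant advantage, uniform bits from polynomially many pairs (x,⟨x,y⟩⊕e). Here $y\in\{0,1\}^k$ is a uniform secret, each x is uniform, and each e equals 1 with probability 1/4. The next proof repeats a weakened form of the parity automaton of [KMR+94].

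**Proposition 1.** *Under this assumption, no learner achieves ε=δ=1/10 for all SDFA with poly(‖A‖) prefix queries, in time polynomial in ‖A‖ and the expected length. This holds for every class of hypotheses that describe distributions whose probabilities are computable in polynomial time.*

*Proof.* The target emits blocks, and before each block it stops with probability $1/m^2$. A block consists of k fair bits x, followed by a bit that equals ⟨x,y⟩ with probability 1/2+60/m. For $m=k^c$ we have ‖A‖=O(k log k), and the expected length is polynomial. Choose c so that, for large k, the learner makes at most m/600 queries.

We simulate each query. The block in progress at the end of the prefix is completed with fair bits, which changes the answer by at most 60/m in total variation. Later blocks are taken from the challenge pairs, keeping the label with probability 240/m and otherwise using a fair bit. If the pairs are noisy parities, the simulated learner returns B with $d_1(A,B)\le0.1$ with probability at least 0.8.

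Let $p_0$ be the distribution obtained with fair labels. Let S be the set of strings with at least $m^2/200$ blocks, of which a fraction at least 1/2+30/m agree with the secret. By Hoeffding's inequality, $p_A(S)\ge0.99$ and $p_0(S)\le0.001$.

Build a fresh string w from the challenge, and accept if $p_B(w)\ge10p_0(w)$. If B is accurate, we reject with probability at most 0.01+0.05+10·0.001=0.07. Noisy parities are thus accepted with probability above 0.7. By Markov's inequality, uniform bits are accepted with probability at most 0.1. This contradicts the assumption. □

Section 3 used patterns that span several strings and that describe very long texts. Neither feature can be removed.

**Proposition 2.** *Identifying an SDFA exactly with probability 2/3 requires $\Omega(2^b)$ specific sampling queries if each concerns a single string. It requires $\Omega(2^b/N)$ choice queries to the text if each concerns only the first N letters.*

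*Proof.* As in [dlHO04], consider languages with two strings. Give the first string probability 1/2 in one target and $1/2+2^{-b}$ in the other. For any single-string pattern, the two distributions of the answer differ by at most $2^{-b}$ in total variation.

An event that depends on N letters of the text has probabilities within a factor $e^{O(N2^{-b})}$ under the two targets. The distributions of the answer to a choice query therefore differ by $O(N2^{-b})$. In both settings, summing over the queries gives the bound. □

## 6 Open questions and conclusions

Three questions remain.

- Does theorem 3 hold when patterns must be written out in full, with length polynomial in ‖A‖ and L? The main obstacle is lemma 5, where z may grow by a polynomial factor up to n times.
- The hypothesis of theorem 3 counts letters, and has $O(n^3(L+1))$ states. Can a learner with the same number of queries return an automaton with n states?
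- Does theorem 3 extend to nondeterministic automata, as the identification result does?

With patterns given as grammars, specific sampling makes every SDFA learnable from a number of queries that depends neither on distinguishability nor on the length of the strings. Under the noisy parity assumption, prefixes alone do not achieve this. When patterns apply to the text, sampling also overcomes both obstacles to exact identification found in [dlHO04], namely probabilities written in binary and lock automata.
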